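\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}

\title{An Optimally Competitive Portfolio for\\ $m$-Sparse Sharpe Ratio Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse portfolios are meant to save trading costs, yet the optimal $m$-sparse portfolio can jump whenever the market is re-estimated. We ask how much an investor must trade to keep, in every period, a fixed fraction of the globally optimal $m$-sparse Sharpe ratio. The estimates may change arbitrarily. The benchmark is a clairvoyant investor who meets the same targets with at most $m$ of the $N$ assets. We prove that the best possible ratio of the two turnovers is $(1+o(1))\,m\ln(N/m)$ as $N/m\to\infty$, and is of order $m\ln(1+N/m)$ in general. Existing results on convex body chasing give a ratio of order $N$. Our rule averages sparse portfolios, so it can hold more than $m$ assets. We show that this is unavoidable: a rule restricted to fewer than $\min\{2^{\lfloor m/2\rfloor},N/3\}$ assets has no finite ratio when that number exceeds $m$. If weights come in round lots, however, a randomized version holds at most $m$ assets and has a ratio linear in $m$ up to logarithmic factors.
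\end{abstract}

\section{Introduction}

For $N$ assets with expected excess returns $p$ and covariance matrix $Q$, the Sharpe ratio (SR) \cite{sharpe} of a portfolio $w$ is
\begin{equation}\label{eq:sr}
S(w)=\frac{p^\top w}{\sqrt{w^\top Qw}}.
\end{equation}
Lin, Lai and Li \cite{lin} maximize \eqref{eq:sr} over long-only, fully invested portfolios with at most $m$ assets. They reduce this problem to a sparse quadratic program and give conditions under which a proximal gradient algorithm finds the global optimum. Their motive for sparsity is cost. Accordingly, they test the method by re-solving the model on a moving window and charging a fee proportional to turnover.

A guarantee for one period does not control that fee. When two supports are nearly tied, a tiny change of the data moves the optimum from one to the other. An investor who accepts, say, $99\%$ of the optimal SR has room to avoid such trades, but must choose among the acceptable portfolios without knowing which will remain acceptable. We determine the cost of this ignorance, with no statistical assumption on the market. The contributions are as follows.

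\begin{enumerate}
\item[1)] We give a deterministic rule that meets the SR target in every period. Its turnover is at most $2m\ln(1+N/m)$ times that of any $m$-sparse sequence meeting the same targets. With a different tuning the factor is $(1+o(1))\,m\ln(N/m)$ (Theorem \ref{thm:upper}).
\item[2)] We prove a matching lower bound for all rules, including randomized ones. The order is optimal for all $m$ and $N$, and the leading constant is optimal as $N/m\to\infty$, uniformly in $m$ (Theorem \ref{thm:lower}).
\item[3)] We show that a finite ratio can require holding exponentially many assets in $m$ (Theorem \ref{thm:hold}). Round lots remove this obstruction and allow a rule that is itself $m$-sparse (Theorem \ref{thm:lots}).
\end{enumerate}

The upper bound uses only the convexity of the targets. It therefore applies to other quasi-concave performance ratios, and it extends to convex objectives net of transaction costs. Our results concern the information available to the investor. We do not claim polynomial running time for general $m$.

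\section{Related Works and Existing Problems}

\subsection{Sparse Portfolio Optimization}

Brodie et al.\ \cite{brodie} promote sparsity and stability through an $\ell_1$ penalty. Under an exact cardinality constraint, Bertsimas and Cory-Wright \cite{bcw} develop an exact solver, and Yi and Li \cite{yili} give approximation algorithms for the related sparse ridge regression problem. Kyrillidis et al.\ \cite{kyr} consider a sparse adjustment of an existing portfolio. As in \cite{lin}, these guarantees concern a single decision. Dynamic theories of transaction costs, such as \cite{dn,gp}, assume a stochastic model and have no cardinality constraint.

Re-solving the sparse model can be arbitrarily wasteful, even with an exact solver. Let $Q=I$ and $p_t=\one+\eta\one_{A_t}$, where $A_t$ alternates between two sets of size $m$. The optimum is the equally weighted portfolio on $A_t$, which trades at least $1/m$ of its wealth in every period. Keeping either of these portfolios needs no change of weights and retains a fraction $1/(1+\eta)$ of the optimal SR.

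\subsection{Online Optimization with Movement Costs}

In convex body chasing \cite{fl}, a player must enter each of a sequence of convex sets and pays for the distance travelled. Argue et al.\ \cite{aggt} and Sellke \cite{sellke} obtain competitive ratios linear in the dimension. Sellke's functional Steiner point works in every norm and gives a ratio of order $N$ for our problem. Smaller ratios are known when the \emph{requests} have structure, as for well-conditioned or low-dimensional requests \cite{agg}, or packing and covering constraints that may be slightly violated \cite{bbls}. We know of no earlier result that exploits sparsity of the \emph{benchmark} under arbitrary convex requests.

For metrical task systems on $n$ states, the randomized ratio is of order $\log n$ in the uniform metric \cite{bls}, which corresponds to $m=1$. Bubeck et al.\ \cite{bcll} prove $O(D\log n)$ on trees of depth $D$ and $O(\log^2n)$ in general. The general bound is quadratic in $m$ for discretized $m$-sparse portfolios, and it diverges as the discretization is refined. Nonconvexity can also rule out any finite ratio, as shown for chasing with several servers in \cite{brs}.

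We borrow several ideas. The algorithm is a version of Sellke's, with his uniform perturbation replaced by a truncated exponential one in the spirit of Kalai and Vempala \cite{kv}. The new step is a one-sided integration by parts that involves only the assets currently held. The lower bound follows the recursive method of \cite{krr,bbm}, and uses the memoryless durations known from rent-or-buy problems \cite{kmmo} to reach the exact constant. Theorem \ref{thm:lots} uses a standard randomly shifted dyadic partition, as in tree embeddings \cite{bartal}.

\section{PWA for $m$-Sparse Sharpe Ratio Tracking}

We formulate the tracking model, construct a Perturbed Work-function Algorithm (PWA), and then state the upper and lower bounds.

\subsection{$m$-Sparse Sharpe Ratio Tracking Model}

Let $N\ge3$ and $1\le m\le N$. Define
\[
\Delta=\{w\in\R_+^N:\one^\top w=1\},\qquad \Delta_m=\{w\in\Delta:\|w\|_0\le m\},\qquad d(w,w')=\tfrac12\|w-w'\|_1 .
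\]
The distance $d$ is the turnover between two weight vectors. In period $t$ the investor receives estimates $(p_t,Q_t)$, where $Q_t$ is positive definite and $p_t$ has a positive entry. These may, for example, be the moving-window estimates of \cite{lin}. Let $S_t$ be the corresponding ratio \eqref{eq:sr}, and let $S_t^*=\max_{\Delta_m}S_t>0$. Fix $\rho\in(0,1)$. The acceptable portfolios form the set
\begin{equation}\label{eq:target}
K_t=\Big\{w\in\Delta:\ p_t^\top w\ge\rho S_t^*\sqrt{w^\top Q_tw}\Big\},
\end{equation}
which is compact, convex and meets $\Delta_m$. Starting from $w_0\in\Delta_m$, the clairvoyant sparse investor has turnover
\[
\OPT=\min\Big\{\sum_{t=1}^Td(z_{t-1},z_t):\ z_0=w_0,\ z_t\in K_t\cap\Delta_m\Big\}.
\]

A \emph{rule} chooses $w_t\in K_t$ from the data up to period $t$, possibly at random, without knowing $T$. It is \emph{$C$-competitive} if there is a constant $c$ such that
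\begin{equation}\label{eq:comp}
\E\sum_{t=1}^Td(w_{t-1},w_t)\le C\cdot\OPT+c
\end{equation}
for every fixed finite data sequence. Let $C^*(N,m)$ be the infimum of such $C$ over all rules. None of our bounds depends on $\rho$. A rule \emph{holds at most $M$ assets} if always $w_t\in\Delta_M$.

In the \emph{polytope model}, the sets $K_t$ are arbitrary polytopes in $\Delta$ that meet $\Delta_m$. The next proposition, proved in Appendix \ref{app:poly}, lets us establish lower bounds in that model.

\begin{proposition}\label{prop:poly}
Let $m\le M\le N$ and $\gamma>0$. If the SR model has a $C$-competitive rule that holds at most $M$ assets, then the polytope model has a $(1+2\gamma)C$-competitive rule that holds at most $M$ assets.
\end{proposition}

\subsection{Perturbed Work-function Algorithm}

We describe the algorithm in a form that covers all our applications. Let $Z\subset\R_+^n$ be a compact set whose points have at most $s$ nonzero entries, and fix $z_0\in Z$. In period $t$ a lower semicontinuous function $f_t:Z\to[0,\infty]$, not identically $\infty$, is revealed. Put
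\[
b(z,z')=\sum_{i=1}^n(z_i'-z_i)_+ .
\]
A move from $z$ to $z'$ buys the amount $b(z,z')$ and sells the amount $b(z',z)$. On $\Delta$ both equal $d(z,z')$. For $\theta\in\R^n$, set $\Psi_0(\theta)=-\theta^\top z_0$ and
\begin{equation}\label{eq:psi}
\Psi_t(\theta)=\min_{z_1,\dots,z_t\in Z}\Big\{\sum_{r=1}^t\big[f_r(z_r)+b(z_{r-1},z_r)\big]-\theta^\top z_t\Big\}.
\end{equation}
Let $\zeta_t(\theta)$ be the last point of a minimizing path, with ties broken lexicographically, and let $\zeta_0=z_0$. Thus $\zeta_t(\theta)$ is the best position in hindsight when the final holding of asset $i$ earns a bonus $\theta_i$. It always satisfies $f_t(\zeta_t(\theta))<\infty$.

Given $\beta>0$, let $\theta_1,\dots,\theta_n$ be independent with density
\[
g(u)=\frac{\beta e^{-\beta u}}{1-e^{-\beta}},\qquad 0\le u\le1 .
\]
The \emph{averaged PWA} plays $\E\zeta_t(\theta)$. The \emph{sampled PWA} draws $\theta$ once and plays $\zeta_t(\theta)$ in every period. Define
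\begin{equation}\label{eq:cbeta}
C_\beta(n,s)=\beta\Big(s+\frac{n}{e^\beta-1}\Big).
\end{equation}
For $\beta=\ln(1+n/s)$ this equals $2s\ln(1+n/s)$. The central estimate is proved in Appendix \ref{app:core}.

\begin{proposition}\label{prop:core}
For any $z_1,\dots,z_T\in Z$, let $\Gamma=\sum_{t=1}^T[f_t(z_t)+b(z_{t-1},z_t)]+b(z_T,z_0)$. The last term may be omitted if $\one^\top z$ is constant on $Z$. Then:
\begin{itemize}
\item[$(i)$] $\sum_{t=1}^T\E f_t(\zeta_t)\le\Gamma$.
\item[$(ii)$] $\sum_{t=1}^Tb(\E\zeta_t,\E\zeta_{t-1})\le C_\beta(n,s)\,\Gamma$.
\item[$(iii)$] If each coordinate takes at most one nonzero value on $Z$, then $\sum_{t=1}^T\E\,b(\zeta_t,\zeta_{t-1})\le C_\beta(n,s)\,\Gamma$.
\end{itemize}
\end{proposition}

\subsection{Competitive Analysis of PWA}

We first take $Z=\Delta_m$. The following theorem is proved in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:upper}
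Write $C_\beta=C_\beta(N,m)$.
\begin{itemize}
\item[$(i)$] For any closed convex sets $K_t\subset\Delta$ that meet $\Delta_m$, and in particular for \eqref{eq:target}, the averaged PWA satisfies $w_t\in K_t$ and
\[
\sum_{t=1}^Td(w_{t-1},w_t)\le C_\beta\cdot\OPT .
\]
Hence $C^*(N,m)\le2m\ln(1+N/m)$, and $C^*(N,m)\le m\big(\ln\frac Nm+\ln\ln\frac Nm+O(1)\big)$ as $N/m\to\infty$.
\item[$(ii)$] Let $\phi_t$ be continuous convex objectives on $\Delta$, let $\phi_t^*=\min_{\Delta_m}\phi_t$, and let $\nu>0$ be a transaction cost rate. With $f_t=(\phi_t-\phi_t^*)/\nu$, the averaged PWA satisfies
\[
\sum_{t=1}^T\big[\phi_t(w_t)-\phi_t^*+\nu d(w_{t-1},w_t)\big]\le(1+C_\beta)\sum_{t=1}^T\big[\phi_t(z_t)-\phi_t^*+\nu d(z_{t-1},z_t)\big]
\]
for every path in $\Delta_m$ with $z_0=w_0$.
\end{itemize}
\end{theorem}

No rule does essentially better than item $(i)$. Let $H_n=\sum_{i=1}^n1/i$, and let $\sqrt2\,a_n$ be the expected maximum of $n$ independent standard normal variables. Put
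\[
\gamma_n=(H_n-1)\min\Big\{1,\frac{a_n^2}{H_n-1/2}\Big\}.
\]
Then $\gamma_n>0$ for $n\ge2$. Also $\gamma_n\sim\ln n$, because $a_n^2\sim\ln n$.

\begin{theorem}\label{thm:lower}
If $1\le k\le m$, $n\ge2$ and $k(n+1)\le N$, then $C^*(N,m)\ge k\gamma_n$. Consequently, there is an absolute constant $c_1>0$ such that
\[
c_1\,m\ln(1+N/m)\le C^*(N,m)\le2m\ln(1+N/m),
\]
and, uniformly in $m$,
\[
C^*(N,m)=(1+o(1))\,m\ln(N/m)\qquad\text{as }N/m\to\infty .
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. The averaged PWA need not be sparse, and one might hope to repair this at the cost of a larger ratio. The next theorem, proved in Appendix \ref{app:hold}, shows that no finite ratio is enough.

\begin{theorem}\label{thm:hold}
Suppose that $m\le M<2^{\lfloor m/2\rfloor}$ and $3M\le N$. Then no rule that holds at most $M$ assets is $C$-competitive for any finite $C$, even with randomization. In particular, no $m$-sparse rule is competitive when $m\ge6$ and $N\ge3m$.
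\end{theorem}

The proof relies on arbitrarily small positions. Once these are excluded, the sampled PWA obeys the cardinality constraint exactly. The last theorem is proved in Appendix \ref{app:lots}.

\begin{theorem}\label{thm:lots}
Restrict both investors to a menu $\mathcal W\subset\Delta_m$ containing $w_0$. Let the acceptable set in each period be an arbitrary nonempty subset of $\mathcal W$. There is a randomized rule satisfying \eqref{eq:comp} with $c=0$ and:
\begin{itemize}
\item[$(i)$] $C=2m\ln(1+N/m)$, if $\mathcal W$ consists of the equally weighted portfolios of $m$ assets;
\item[$(ii)$] $C=16m(1+\lceil\log_2L\rceil)^2\ln(1+4NL/m)$, if $\mathcal W$ consists of the portfolios in $\Delta_m$ whose weights are multiples of $1/L$, for an integer $L\ge1$.
\end{itemize}
\end{theorem}

On these menus, \eqref{eq:psi} is a shortest-path recursion over $|\mathcal W|$ states. Its cost per period is polynomial in $N$ and $L$ for fixed $m$.

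\section{Concluding Remarks}

An investor who tracks the globally optimal $m$-sparse SR trades, in the worst case, about $m\ln(N/m)$ times as much as a clairvoyant sparse investor. Sparsity of the benchmark thus reduces the dependence on the number of assets from linear to logarithmic. Imposing sparsity on the investor has the opposite effect unless positions are discretized.

There are three limitations. First, \eqref{eq:psi} is a multi-period sparse optimization problem, and we give no efficient method for it when $m$ is large. Second, turnover is measured between successive target weights, so trades that only offset price drift are not counted for either investor. Third, the lower bounds use adversarial estimates and positions of very different sizes, and typical markets may be much easier. It remains open whether some number of assets depending only on $m$ suffices for a finite ratio without round lots.

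\begin{thebibliography}{99}\small
\bibitem{agg} C.~J. Argue, A. Gupta and G. Guruganesh. Dimension-free bounds for chasing convex functions. \emph{COLT}, 2020.
\bibitem{aggt} C.~J. Argue, A. Gupta, G. Guruganesh and Z. Tang. Chasing convex bodies with linear competitive ratio. \emph{SODA}, 2020.
\bibitem{bartal} Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. \emph{FOCS}, 1996.
\bibitem{bbm} Y. Bartal, B. Bollob\'as and M. Mendel. Ramsey-type theorems for metric spaces with applications to online problems. \emph{J. Comput. Syst. Sci.} 72, 2006.
\bibitem{bcw} D. Bertsimas and R. Cory-Wright. A scalable algorithm for sparse portfolio selection. arXiv:1811.00138.
\bibitem{bbls} S. Bhattacharya, N. Buchbinder, R. Levin and T. Saranurak. Chasing positive bodies. \emph{FOCS}, 2023.
\bibitem{bls} A. Borodin, N. Linial and M. Saks. An optimal on-line algorithm for metrical task system. \emph{J. ACM} 39, 1992.
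\bibitem{brodie} J. Brodie, I. Daubechies, C. De Mol, D. Giannone and I. Loris. Sparse and stable Markowitz portfolios. \emph{PNAS} 106, 2009.
\bibitem{bcr} S. Bubeck, C. Coester and Y. Rabani. The randomized $k$-server conjecture is false! \emph{STOC}, 2023.
\bibitem{bcll} S. Bubeck, M.~B. Cohen, J.~R. Lee and Y.~T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. \emph{SODA}, 2019.
\bibitem{brs} S. Bubeck, Y. Rabani and M. Sellke. Online multiserver convex chasing and optimization. \emph{SODA}, 2021.
\bibitem{dn} M.~H.~A. Davis and A.~R. Norman. Portfolio selection with transaction costs. \emph{Math. Oper. Res.} 15, 1990.
\bibitem{fl} J. Friedman and N. Linial. On convex body chasing. \emph{Discrete Comput. Geom.} 9, 1993.
\bibitem{gp} N. G\^arleanu and L.~H. Pedersen. Dynamic trading with predictable returns and transaction costs. \emph{J. Finance} 68, 2013.
\bibitem{hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 1952.
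\bibitem{kv} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.} 71, 2005.
\bibitem{kmmo} A. Karlin, M. Manasse, L. McGeoch and S. Owicki. Competitive randomized algorithms for nonuniform problems. \emph{Algorithmica} 11, 1994.
\bibitem{krr} H. Karloff, Y. Rabani and Y. Ravid. Lower bounds for randomized $k$-server and motion-planning algorithms. \emph{SIAM J. Comput.} 23, 1994.
\bibitem{kyr} A. Kyrillidis, S. Becker, V. Cevher and C. Koch. Sparse projections onto the simplex. arXiv:1206.1529.
\bibitem{lin} Y. Lin, Z.-R. Lai and C. Li. A globally optimal portfolio for m-sparse Sharpe ratio maximization. \emph{NeurIPS}, 2024. arXiv:2410.21100.
\bibitem{sellke} M. Sellke. Chasing convex bodies optimally. \emph{SODA}, 2020.
\bibitem{sharpe} W.~F. Sharpe. Mutual fund performance. \emph{J. Business} 39, 1966.
\bibitem{yili} S. Yi and Y. Li. Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738, 2026.
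\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:poly}}\label{app:poly}

We first approximate a halfspace by an SR target. Let $\eta>0$, and let $h\in\R^N$ satisfy $\max_ih_i\ge0$. Put
\[
\kappa=\max_ih_i+\frac\eta2,\qquad p=\rho\one+\frac{1-\rho}{\kappa}\Big(h+\frac\eta2\one\Big),\qquad Q=\one\one^\top+\epsilon I .
\]
Then $\max_ip_i=1$. As $\epsilon\to0$, we have $S(w)\to p^\top w$ uniformly on $\Delta$, and $S^*\to1$. Hence $S(w)-\rho S^*$ converges uniformly to $(1-\rho)(h^\top w+\eta/2)/\kappa$. For small $\epsilon$, the set \eqref{eq:target} therefore contains $\{w\in\Delta:h^\top w\ge0\}$ and is contained in $\{w\in\Delta:h^\top w\ge-\eta\}$.

Write the $t$-th polytope as $K=\{w\in\Delta:h_l^\top w\ge0,\ 1\le l\le L\}$ with $\|h_l\|_\infty\le1$. Let $v(w)=\max_l(-h_l^\top w)_+$. There is a constant $H=H(K)$ such that
\begin{equation}\label{eq:hoffman}
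d(w,K\cap\Delta_M)\le Hv(w)\qquad\text{for all }w\in\Delta_M .
\end{equation}
Indeed, $\Delta_M$ is a finite union of faces of $\Delta$. On a face that meets $K$, this is Hoffman's bound \cite{hoffman}: the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. On any other face, $v$ has a positive minimum, while the left side is at most $1$.

To serve $K$, present the $L$ approximate halfspaces to the SR rule in $R$ consecutive cycles. Let $V_t$ be its turnover during these cycles. Some cycle has turnover at most $V_t/R$, and the portfolio $w$ at the end of that cycle satisfies $v(w)\le\eta+2V_t/R$. Output a point of $K\cap\Delta_M$ nearest to $w$. By \eqref{eq:hoffman}, we can choose $\eta$ and $R$, depending only on $K$, $t$ and $\gamma$, so that the output is within $\gamma(2^{-t}+V_t)$ of $w$.

By the triangle inequality, the outputs have total turnover at most $(1+2\gamma)\sum_tV_t+2\gamma$. Every sparse path through the polytopes also meets all the simulated targets, with the same turnover. Applying \eqref{eq:comp} to the simulated sequence completes the proof. \qed

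\subsection{Proof of Proposition \ref{prop:core}}\label{app:core}

The function $\Psi_t$ is concave and Lipschitz, and $-\zeta_t(\theta)$ is a supergradient at $\theta$. Thus $\zeta_t=-\nabla\Psi_t$ almost everywhere, so $\zeta_t$ is measurable. On every line parallel to the $i$-th axis, $\zeta_{t,i}$ is nondecreasing and equals $-\partial_i\Psi_t$ outside a countable set.

Let $D_t=\Psi_t-\Psi_{t-1}$. For $\theta\in[0,1]^n$ we have $\theta^\top(z'-z)\le b(z,z')$. Removing the last step of a minimizing path in \eqref{eq:psi} therefore gives
\begin{equation}\label{eq:mono}
D_t(\theta)\ge f_t(\zeta_t(\theta))\ge0 .
\end{equation}
Substituting the comparison path into \eqref{eq:psi} gives
\begin{equation}\label{eq:tele}
\sum_{t=1}^TD_t(\theta)\le\sum_{t=1}^T\big[f_t(z_t)+b(z_{t-1},z_t)\big]+\theta^\top(z_0-z_T).
\end{equation}
Let $\theta^{(i)}$ be $\theta$ with its $i$-th entry replaced by $1$. The last term of \eqref{eq:tele} is at most $b(z_T,z_0)$ on the cube. Moreover, both $\E\theta$ and $\sum_i\E\theta^{(i)}$ are multiples of $\one$, so they are orthogonal to $z_0-z_T$ when $\one^\top z$ is constant on $Z$. With either definition of $\Gamma$, we obtain
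\begin{equation}\label{eq:budget}
\sum_t\E D_t(\theta)\le\Gamma,\qquad \sum_t\sum_{i=1}^n\E D_t(\theta^{(i)})\le n\Gamma .
\end{equation}
Item $(i)$ follows from \eqref{eq:mono} and \eqref{eq:budget}.

Now fix $t$, $i$ and all entries of $\theta$ except $u=\theta_i$. Along this line, $D_t'=\zeta_{t-1,i}-\zeta_{t,i}$ almost everywhere. Since $\zeta_{t-1,i}$ is nonnegative and nondecreasing, there is $\tau\in[0,1]$ such that it vanishes on $[0,\tau)$ and is positive on $(\tau,1]$. On $[0,\tau)$ we have $D_t'=-\zeta_{t,i}\le0$: an asset that is not held cannot be sold. We discard this part of the line and integrate by parts on the rest. Using $g'=-\beta g$ and $D_t\ge0$,
\begin{align}
\int_0^1(\zeta_{t-1,i}-\zeta_{t,i})\,g\,du
&\le\int_\tau^1D_t'\,g\,du
=g(1)D_t(1)-g(\tau)D_t(\tau)+\beta\int_\tau^1D_t\,g\,du\notag\\
&\le g(1)D_t(1)+\beta\int_0^1\one\{\zeta_{t-1,i}>0\}\,D_t\,g\,du.\label{eq:line}
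\end{align}
The right side is nonnegative. Average over the other entries of $\theta$, take positive parts, and sum over $i$. For each $\theta$, at most $s$ of the indicators equal $1$. Therefore
\begin{equation}\label{eq:step}
b(\E\zeta_t,\E\zeta_{t-1})\le g(1)\sum_{i=1}^n\E D_t(\theta^{(i)})+\beta s\,\E D_t(\theta).
\end{equation}
Since $g(1)=\beta/(e^\beta-1)$, summing over $t$ and using \eqref{eq:budget} proves $(ii)$.

Under the hypothesis of $(iii)$, the functions $\zeta_{t-1,i}$ and $\zeta_{t,i}$ are nondecreasing along the line and take values in the same two-point set. Their difference cannot take both signs. Hence \eqref{eq:line} remains true with $(\zeta_{t-1,i}-\zeta_{t,i})_+$ in the first integral. Then \eqref{eq:step} holds with $\E\,b(\zeta_t,\zeta_{t-1})$ on the left, which proves $(iii)$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Take $Z=\Delta_m$, $n=N$, $s=m$ and $z_0=w_0$. The coordinate sum is constant on $Z$, and $b=d$ on $\Delta$.

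For $(i)$, let $f_t=0$ on $K_t\cap\Delta_m$ and $f_t=\infty$ elsewhere. Every $\zeta_t(\theta)$ lies in $K_t$, so $w_t=\E\zeta_t\in K_t$ by convexity. Proposition \ref{prop:core}$(ii)$, applied to an optimal path, gives the turnover bound. Put $x=N/m$. The choice $\beta=\ln(1+x)$ gives $C_\beta=2m\ln(1+x)$. The choice $\beta=\ln(1+x\ln x)$ gives
\[
C_\beta=m\beta\,(1+1/\ln x)=m\,(\ln x+\ln\ln x+O(1)).
\]

For $(ii)$, Jensen's inequality gives $\phi_t(w_t)-\phi_t^*\le\nu\,\E f_t(\zeta_t)$. Add items $(i)$ and $(ii)$ of Proposition \ref{prop:core} and multiply by $\nu$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We build a game with $k$ levels. Each level costs the benchmark one asset and adds about $\ln n$ to the ratio.

A state consists of a number $q\in[0,1]$ and probability vectors $u^1,\dots,u^k$ on $\{0,1,\dots,n\}$. We call $1,\dots,n$ \emph{labels}. A level is \emph{parked} if all its mass is at $0$. A request is a tuple $(A_1,\dots,A_k)$ of proper subsets of the labels. A state serves it if
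\begin{equation}\label{eq:chain}
u^1(A_1)=0,\qquad 1-u^j_0=u^{j+1}(A_{j+1})\quad(1\le j<k),\qquad 1-u_0^k=q,
\end{equation}
where $u(A)=\sum_{i\in A}u_i$. Given weights $\delta_1,\dots,\delta_k>0$, a move from $u$ to $\tilde u$ costs $\sum_j\delta_jd(u^j,\tilde u^j)$. For a scalar sequence $q$, write $V(q)=\sum_t|q_t-q_{t-1}|$.

A \emph{$k$-block} consists of weights and a random finite request sequence with the following property. There is $B<\infty$ such that every randomized online player, from every initial state, satisfies
\begin{equation}\label{eq:block}
\E[\mathrm{cost}+B\,V(q)]\ge q_0 .
\end{equation}
The player controls $q$ as well as $u^1,\dots,u^k$. The \emph{price} of a block is the expected minimum offline cost of serving it with $q=1$ and every $u^j$ a point mass. This cost includes moving from the fully parked state at the start and back to it at the end. Let $r_k$ be the supremum of $1/\text{price}$ over all $k$-blocks.

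\begin{lemma}\label{lem:base}
$r_1\ge H_n-1$.
\end{lemma}
\begin{proof}
Issue $A_1=\varnothing$, followed by $R$ phases. In each phase draw a uniform permutation $\sigma$ of the labels, and issue $\{\sigma_1,\dots,\sigma_h\}$ for $h=1,\dots,n-1$.

Just before step $h$, the $n-h+1$ remaining labels carry the current mass $q\ge q_0-V(q)$. The label $\sigma_h$ is uniform among them, and its mass must move. The expected movement is thus at least $R(H_n-1)(q_0-\E V(q))$. So \eqref{eq:block} holds with $\delta_1=1/(R(H_n-1))$ and $B=1$.

Offline, staying at $\sigma_n$ in each phase costs at most $(R+1)\delta_1$. Let $R\to\infty$.
\end{proof}

\begin{lemma}\label{lem:min}
Let $X_1,\dots,X_n$ be independent, each the sum of a $\mathrm{Poisson}(\lambda)$ number of independent standard exponential variables. Then $\E\min_iX_i\le(\sqrt\lambda-a_n)^2+\frac12$.
\end{lemma}
\begin{proof}
Let $\xi_1,\dots,\xi_n$ be independent standard normal variables. The noncentral chi-squared variable $(\sqrt{2\lambda}-\xi_i)^2$ has the law of $\chi^2_{1+2P}$ with $P\sim\mathrm{Poisson}(\lambda)$. The variable $2X_i$ has the law of $\chi^2_{2P}$. Hence $X_i$ is stochastically dominated by $(\sqrt\lambda-\xi_i/\sqrt2)^2$. With $\xi^*=\max_i\xi_i$, it follows that
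\[
\E\min_iX_i\le\E\big(\sqrt\lambda-\xi^*/\sqrt2\big)^2=(\sqrt\lambda-a_n)^2+\tfrac12\operatorname{Var}\xi^* .
\]
The maximum is $1$-Lipschitz, so the Gaussian Poincar\'e inequality gives $\operatorname{Var}\xi^*\le1$.
\end{proof}

\begin{lemma}\label{lem:rec}
If a $k$-block has price $1/r$, then $r_{k+1}\ge r+a_n^2\,r/(r+\frac12)$.
\end{lemma}
\begin{proof}
Let $B$ be the constant of the given block. Fix $\lambda>0$, $\epsilon\in(0,1)$ and an integer $R\ge1$. Give level $k+1$ weight $1$, and multiply the old weights by $\epsilon$.

Issue one request with all sets empty, followed by $R$ phases. Each phase has a $\mathrm{Poisson}(n\lambda)$ number of rounds. In a round, draw a uniform label $a$ and an integer $G\ge1$ with $\Pr(G=j)=\epsilon(1-\epsilon)^{j-1}$. Then play $G$ copies of the old block while keeping $A_{k+1}=\{a\}$. All draws are independent.

\emph{Online cost.} Condition on a given round taking place and on the history before it. By \eqref{eq:chain}, the mass $y=u_a^{k+1}$ plays the role of $q$ for the lower levels. Let $y_j$ be its value after $j$ copies. Apply \eqref{eq:block} to each copy and multiply by $\epsilon$. Over the round,
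\[
\E[\text{cost of levels }1,\dots,k]+\epsilon B\,\E V(y)\ \ge\ \epsilon\sum_{j\ge1}\E\big[\one\{G\ge j\}\,y_{j-1}\big]=\E y_{G-1}\ \ge\ \E y_0-\E V(y).
\]
The equality holds because, given $G\ge j$, the event $G=j$ has probability $\epsilon$ and is independent of $y_{j-1}$.

Now $V(y)$ is at most the cost of level $k+1$. Since $a$ is uniform, $\E y_0$ is $1/n$ times the value of $q$ before the round. Thus $(1+\epsilon B)$ times the expected cost of the round is at least that value of $q$ divided by $n$.

Let $F$ be the total number of rounds. Choose an integer $F_0$ with $\E\min\{F,F_0\}\ge(1-\epsilon)n\lambda R$. Sum over the first $\min\{F,F_0\}$ rounds and use $q\ge q_0-V(q)$. This gives
\[
(1+\epsilon B)\,\E[\mathrm{cost}]+\frac{F_0}{n}\,\E V(q)\ge(1-\epsilon)\lambda R\,q_0 .
\]
Multiplying all weights by $(1+\epsilon B)/((1-\epsilon)\lambda R)$ therefore yields a $(k+1)$-block.

\emph{Price.} We compute before this last rescaling. In a given phase, let $Y_i$ be the number of copies played with label $i$. Place level $k+1$ at a label minimizing $Y_i$. In each copy played with that label, use an optimal offline solution of the old block. In all other copies, keep the lower levels parked.

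Level $k+1$ costs at most $R+1$ in total. The chosen label is independent of the contents of the copies, so the lower levels cost at most $r^{-1}\E\min_i\epsilon Y_i$ per phase in expectation. The numbers of rounds with the different labels are independent $\mathrm{Poisson}(\lambda)$ variables. We can also write $G=\lceil X/|\ln(1-\epsilon)|\rceil$ with $X$ standard exponential, so that $\epsilon G\le X+\epsilon$. Lemma \ref{lem:min} then gives
\[
\E\min_i\epsilon Y_i\le(\sqrt\lambda-a_n)^2+\tfrac12+\epsilon n\lambda .
\]
Rescale, and let $\epsilon\to0$ and $R\to\infty$. We obtain
\[
r_{k+1}\ge\frac{r\lambda}{(\sqrt\lambda-a_n)^2+r+\frac12}.
\]
The choice $\sqrt\lambda=a_n+(r+\frac12)/a_n$ proves the lemma.
\end{proof}

\noindent\textbf{\textit{Proof of Theorem \ref{thm:lower}.}}
The function $r/(r+\frac12)$ is continuous and increasing, so Lemmas \ref{lem:base} and \ref{lem:rec} give $r_k\ge k\gamma_n$.

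Take a $k$-block of price $1/r$ and put $\delta=\sum_j\delta_j$. Identify a state having $q=1$ with the portfolio $(\delta_1u^1,\dots,\delta_ku^k)/\delta$, padded with zeros. Turnover then equals cost divided by $\delta$. Each request \eqref{eq:chain} defines a polytope in $\Delta$, and its point-mass solutions are $k$-sparse.

Play $J$ independent copies of the block. By \eqref{eq:block}, applied to all copies after the first, every rule has expected turnover at least $(J-1)/\delta$. On the other hand, $\E\,\OPT\le1+J/(r\delta)$. Letting $J\to\infty$ shows that no rule in the polytope model has a ratio below $r$. Proposition \ref{prop:poly} with $M=N$ gives $C^*(N,m)\ge k\gamma_n$.

If $N\ge3m$, take $k=m$ and $n=\lfloor N/m\rfloor-1$. Otherwise take $n=2$ and $k=\lfloor N/3\rfloor\ge m/5$. The remaining claims follow from Theorem \ref{thm:upper}, the positivity of $\gamma_n$, and $\gamma_n\sim\ln n$. \qed

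\subsection{Proof of Theorem \ref{thm:hold}}\label{app:hold}

An \emph{evader} on the grid $\{0,1/n,\dots,1\}$ answers a request $i\in\{0,\dots,n\}$ by occupying a grid point other than $i/n$. It pays the distance travelled, and its first position is free. This is the $n$-server problem on $n+1$ points, with the evader as the uncovered point.

We use one published result. The randomized competitive ratio of the $n$-server problem on any $(n+1)$-point metric space, against an oblivious adversary and with an additive constant allowed, is at least a function of $n$ that tends to infinity \cite{krr}. See \cite{bcr} for the bound $\Omega(\log n)$.

\begin{lemma}\label{lem:evade}
For all $C,\pi>0$ there are $n\ge1$, $D\ge1$ and a random request sequence of fixed length such that:
\begin{itemize}
\item[$(i)$] the optimal offline evader has expected cost at most $D$;
\item[$(ii)$] every randomized online evader pays at least $CD$ with probability at least $1-\pi$.
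\end{itemize}
\end{lemma}
\begin{proof}
Choose $n$ so that no evader is $2C$-competitive. Consider the finite zero-sum game on sequences of length $L$ with payoff $\mathrm{cost}-2C\cdot\mathrm{opt}$, where $\mathrm{opt}$ is the offline cost. Its value exceeds $2C$ for some $L$. Otherwise, a diagonal subsequence of optimal randomized evaders would converge to a $2C$-competitive evader; shorter sequences are covered by repeating their last request.

By the minimax theorem, some distribution on sequences of length $L$ forces $\E\,\mathrm{cost}\ge2C(\E\,\mathrm{opt}+1)$ on every evader. Concatenate $R$ independent samples and put $D=R(\E\,\mathrm{opt}+1)$. Item $(i)$ holds because the grid has diameter $1$. The online cost within each sample lies in $[0,L]$ and has conditional mean at least $2CD/R$. Azuma's inequality gives $(ii)$ for large $R$.
\end{proof}

A \emph{dial} of resolution $n$ is a pair $(x,y)\in\R_+^2$. It is \emph{trapped} by the request $i\in\{0,\dots,n\}$ if
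\[
x+y>0\quad\text{and}\quad\Big|\frac{nx}{x+y}-i\Big|<\frac34 .
\]
Given resolutions $n_1,n_2,\dots$ and weights $\delta_1,\delta_2,\dots$, put $\tau_l=\prod_{h<l}(4n_h+4)^{-1}$. A \emph{$j$-player} is a randomized online player who answers requests $(i_1,\dots,i_j)$ with $j$ dials, subject to the following condition for each $l\le j$:
\begin{equation}\label{eq:player}
\text{if dials }1,\dots,l-1\text{ are all trapped, then }x_l+y_l\ge\tau_l .
\end{equation}
Between consecutive answers it pays $\frac12\sum_l\delta_l(|x_l-x_l'|+|y_l-y_l'|)$.

We nest sequences $\sigma_1,\dots,\sigma_J$ from Lemma \ref{lem:evade}, with parameters $n_j$ and $D_j$. Let $\Sigma_0$ consist of one empty request. To obtain $\Sigma_j$, replace each request of $\Sigma_{j-1}$ by a \emph{run}. During the run that request is held fixed, while $i_j$ goes through a fresh copy of $\sigma_j$. Let $L_j$ be the length of $\Sigma_j$, and set
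\[
\delta_j=\frac1{4JL_{j-1}D_j}.
\]

\begin{lemma}\label{lem:trap}
For all $J\ge1$ and $\Gamma>0$, the sequences $\sigma_1,\dots,\sigma_J$ can be chosen with the following property. For each $j\le J$ there is $\pi_j>0$ such that every $j$-player with expected cost at most $\Gamma$ on $\Sigma_j$ has all $j$ dials trapped at some common time with probability at least $\pi_j$.
\end{lemma}
\begin{proof}
We use induction, starting from $\pi_0=1$. Put
\[
\pi=\frac{\pi_{j-1}}{L_{j-1}},\qquad C=\frac{160JL_{j-1}\Gamma}{\pi\tau_j}.
\]
These numbers depend only on earlier choices. Take $\sigma_j$ from Lemma \ref{lem:evade} with parameters $C$ and $\pi/4$.

A $j$-player with expected cost at most $\Gamma$ defines a $(j-1)$-player as follows. On each request, simulate a run. Report the first $j-1$ dials at a time of the run when they are not all trapped, or at the last time if there is no such time. This does not increase the cost. By induction, with probability at least $\pi_{j-1}$ these dials stay trapped throughout some run. Hence there is a fixed run for which this event, denoted by $\mathcal E$, has probability at least $\pi$.

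In that run let $\xi=x_j/(x_j+y_j)$, and define an online evader. At the first request, and whenever its own point is requested, it moves to a grid point nearest to $\xi$. If dial $j$ becomes trapped or $\xi$ is undefined, it continues from then on in any legal way.

Until that happens, its moves are legal, because a nearest grid point is within $1/(2n_j)$ of $\xi$. Between two consecutive moves, $\xi$ is displaced by some amount $e\ge1/(4n_j)$, and the evader moves at most $e+1/n_j\le5e$. So if $\mathcal E$ holds and dial $j$ is never trapped in the run, the evader pays at most $5V(\xi)$.

On $\mathcal E$, condition \eqref{eq:player} gives $x_j+y_j\ge\tau_j$ throughout the run. For two such dials,
\[
|\xi-\xi'|=\frac{|(x-x')y'-x'(y-y')|}{(x+y)(x'+y')}\le\frac{|x-x'|+|y-y'|}{\tau_j}.
\]
Suppose that $\mathcal E$ holds, dial $j$ is never trapped in the run, and the evader pays at least $CD_j$. Then the player pays at least $\delta_j\tau_jCD_j/10=4\Gamma/\pi$. By Markov's inequality, this has probability at most $\pi/4$. The evader pays less than $CD_j$ with probability at most $\pi/4$. Therefore, with probability at least $\pi_j:=\pi/2$, the event $\mathcal E$ holds and dial $j$ is trapped at some time of the run.
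\end{proof}

\noindent\textbf{\textit{Proof of Theorem \ref{thm:hold}.}}
Suppose the theorem fails. By Proposition \ref{prop:poly}, some rule for the polytope model holds at most $M$ assets and satisfies \eqref{eq:comp} with constants $C,c>0$. Choose $k$ with $2^k\le M<2^{k+1}$. The hypotheses give $2k+2\le m$ and $3\cdot2^k\le N$.

Number the $J=2^k-1$ internal nodes of a complete binary tree of depth $k$ so that parents precede children. Apply Lemma \ref{lem:trap} with $\Gamma=3C+c$, and put $\delta_*=1/(4L_J)$. We use the following assets.
\begin{itemize}
\item Each internal node $j$ has two assets, with weights $\delta_jx_j$ and $\delta_jy_j$. Its mass is $\mu_j=x_j+y_j$.
\item Each leaf $v$ has one asset, with weight $\delta_*\mu_v$. Its mass is $\mu_v$.
\item One further asset carries the remaining wealth.
\end{itemize}
These are $3\cdot2^k-1\le N$ assets, and all other weights are fixed at zero. Denote the children of $j$ by $j^-$ and $j^+$. The request $(i_1,\dots,i_J)$ is the polytope in $\Delta$ given by $\mu_{\rm root}=1$ and, for every internal node $j$,
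\begin{equation}\label{eq:tree}
\mu_j=\mu_{j^-}+\mu_{j^+},\qquad n_jx_j\ge(i_j+1)\,\mu_{j^+},\qquad n_jy_j\ge(n_j-i_j+1)\,\mu_{j^-} .
\end{equation}
All masses are at most $1$ and the leaf masses sum to $1$. Hence the last asset has weight at least $1-\sum_j\delta_j-\delta_*\ge\frac12$.

\emph{The benchmark is cheap.} For every $j$ and every run of $\sigma_j$, let $\xi_j$ follow an optimal offline evader. At each time, descend from the root. At node $j$, go to $j^+$ if $\xi_j>i_j/n_j$, and to $j^-$ otherwise. Give mass $1$ to the nodes on this path, with $(x_j,y_j)=(\xi_j,1-\xi_j)$, and mass $0$ to the others. This portfolio satisfies \eqref{eq:tree} and has at most $2k+2\le m$ assets.

During a run of $\sigma_j$, the requests and evaders of the ancestors of $j$ do not change. So node $j$ stays on the path or stays off it. The expected $\ell_1$ movement of its two assets is therefore at most $2\delta_jL_{j-1}(D_j+1)\le1/J$. The leaves contribute at most $2\delta_*L_J=\frac12$. Turnover is at most the total $\ell_1$ movement of the tree assets, apart from the initial move, which costs at most $1$. Thus $\E\,\OPT\le3$, and the rule has expected turnover at most $\Gamma$ on $\Sigma_J$.

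\emph{The rule must hold many assets.} If dial $j$ is trapped, then $n_jx_j<(i_j+\frac34)\mu_j$ and $n_jy_j<(n_j-i_j+\frac34)\mu_j$. Together with \eqref{eq:tree}, this yields
\[
\mu_{j^-}\ge\frac{\mu_j}{4n_j+4},\qquad \mu_{j^+}\ge\frac{\mu_j}{4n_j+4}.
\]
Since ancestors precede descendants, the rule satisfies \eqref{eq:player}. It is thus a $J$-player, and its cost is at most its turnover. By Lemma \ref{lem:trap}, with positive probability there is a time at which all dials are trapped. At that time each of the $2^{k+1}-1$ nodes has positive mass. Counting the last asset, the rule holds at least $2^{k+1}>M$ assets, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:lots}}\label{app:lots}

In both cases, let $f_t$ be $0$ on the acceptable set and $\infty$ elsewhere. For $(i)$, each coordinate takes only the values $0$ and $1/m$, and the coordinate sum is constant. Proposition \ref{prop:core}$(iii)$ with $Z=\mathcal W$ gives the result.

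For $(ii)$, put $\ell=\lceil\log_2L\rceil$ and draw $U$ uniformly from $\{0,\dots,2^\ell-1\}$. For $0\le h\le L$ and $0\le j\le\ell$, let
\[
c_j(h)=\Big\lfloor\frac{h+U}{2^j}\Big\rfloor-\Big\lfloor\frac U{2^j}\Big\rfloor\in\{0,\dots,2^{\ell-j}\}.
\]
Encode $w\in\mathcal W$ by the vector $e(w)$ with entries
\[
e(w)_{i,j,a}=\frac{2^j}{L}\,\one\{c_j(Lw_i)=a\},\qquad 1\le i\le N,\quad 0\le j\le\ell,\quad 1\le a\le2^{\ell-j}.
\]
The encoding is injective, since $c_0(h)=h$. It has at most $n=4NL$ coordinates, each with one possible nonzero value. Since $c_j(0)=0$, at most $s=m(\ell+1)$ of them are nonzero.

Suppose that $Lw_i$ decreases from $h$ to $h'$. Take the largest $j$ with $2^j\le h-h'$. Then $c_j(h)>c_j(h')\ge0$, so an encoded coordinate of size $2^j/L\ge(h-h')/(2L)$ drops to zero. Summing over assets, for every $U$,
\begin{equation}\label{eq:enc1}
d(w,w')\le2\,b(e(w'),e(w)).
\end{equation}
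In the other direction, $\Pr(c_j(h)\ne c_j(h'))\le|h-h'|/2^j$. Hence
\begin{equation}\label{eq:enc2}
\E_U\|e(w)-e(w')\|_1\le2(\ell+1)\|w-w'\|_1=4(\ell+1)\,d(w,w').
\end{equation}

Run the sampled PWA on $Z=e(\mathcal W)$ with $\beta=\ln(1+n/s)$, and decode its positions. For the encoding of an optimal path, the quantity $\Gamma$ in Proposition \ref{prop:core} is at most the $\ell_1$ length of the encoded path. By \eqref{eq:enc1}, Proposition \ref{prop:core}$(iii)$ and \eqref{eq:enc2}, the expected turnover is at most
\[
2\cdot2s\ln(1+n/s)\cdot4(\ell+1)\,\OPT\le16m(\ell+1)^2\ln(1+4NL/m)\,\OPT .
\]
This proves $(ii)$. \qed

\end{document}
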